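\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Hd}{\mathcal{H}_2}
\newcommand{\tR}{\tilde R}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{The Price of an Unknown Model\\ in Minimax Output Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much the minimax gain from disturbances to output prediction
error can grow when the model is unknown. Consider detectable linear
time-invariant systems with $m$ outputs, no control input, unit weight on
the measurement noise and the stationary weight on the initial state. If
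each model on its own admits the pointwise gain $g$, then one estimator
achieves $1+\gamma^2\le(1+g^2)^{m+1}$ for all of them, whatever their
number, order and stability, at every horizon. The bound is sharp, already
for two stable models. On the set of all models whose innovation covariance
has determinant at most a given constant, we find the exact horizon-uniform
gain of every model. We also give a convex program whose cumulative
$\ell_2$-gain is within a factor four of the best possible over all models
with a given $g$, again with no bound on the order.
\end{abstract}

\section{INTRODUCTION}
\subsection{Problem Statement}
We study one-step prediction of the output of
\begin{equation}\label{eq:dyn}
  x_{t+1}=F_ix_t+w_t,\qquad y_t=H_ix_t+v_t\in\R^m,\qquad t\ge0,
\end{equation}
where the index $i$ is constant and unknown. A \emph{model} is a triple
$(F_i,H_i,Q_i)$ of real matrices with $(F_i,H_i)$ detectable and
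$Q_i\succ0$. The state dimension may depend on $i$. Let $P_i\succ0$ be the
stabilizing solution of
\[
  P_i=Q_i+F_i\big(P_i-P_iH_i^\top\tR_i^{-1}H_iP_i\big)F_i^\top,
  \qquad \tR_i=I+H_iP_iH_i^\top .
\]
As in the stationary game of Kjellqvist and Rantzer \cite[Section 4]{KR},
the disturbances are deterministic and are measured by the energy
\[
  \E_N=|x_0|^2_{P_i^{-1}}+\sum_{t=0}^{N-1}\Big(|w_t|^2_{Q_i^{-1}}+|v_t|^2\Big).
\]
An \emph{estimator} is any sequence of maps
$(y_0,\dots,y_{N-1})\mapsto\hat y_N$. On a set of models, it has
\emph{pointwise gain} $\gamma$, respectively \emph{cumulative gain} $\beta$,
at time $N$ if
\[
  |\hat y_N-H_ix_N|^2\le\gamma^2\E_N,\qquad\text{respectively}\qquad
  \sum_{t=0}^{N}|\hat y_t-H_ix_t|^2\le\beta^2\E_N,
\]
for all models in the set and all disturbances.

When $i$ is known, the Kalman filter attains the smallest pointwise gain,
$g_i=\|H_iP_iH_i^\top\|^{1/2}$. Figure~2 of \cite{KR} plots the gain of the
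minimax adaptive estimator together with the largest known-model gain, for
two models and one data record. Our question is how far apart these two
levels can be, over all records and all model sets. We will answer it for
the sets
\[
  \M(D)=\{i:\det\tR_i\le D\},\qquad
  \M(\sigma,D)=\{i\in\M(D):\tR_i\preceq\sigma I\},
\]
where $\sigma,D>1$ and $i$ ranges over \emph{all} models with $m$ outputs.

\subsection{Background}
Estimation with a bank of Kalman filters goes back to Magill \cite{Magill}.
The deterministic theory in \cite{KR} computes the best gain that can be
certified for a finite model set once the data have arrived. That paper
leaves open the gain that can be promised beforehand, and names
$\ell_2$-gain bounds and infinite model sets as future work. The closest
sequel is \cite{K}, which treats state prediction. For a given finite set,
it bounds the optimal gain by Riccati recursions for each pair of models and
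expresses it as an optimization over a simplex. Its examples show that the
gain for \emph{state} prediction can grow exponentially with $N$. For a known
model, the cumulative gain of the Kalman filter is bounded in \cite{HK}.

Prediction for an unknown difference equation in stochastic noise was
studied by Nemirovskii \cite{Nem}. Later work \cite{JN,OHJN} competes with an
unknown convolution filter by convex optimization, at a price that is
polynomial in the norm of the filter and logarithmic in its length. In
online learning, regret bounds are known for non-explosive systems
\cite{HLSZZ,Ghai,TP}. Recent results cover bounded adversarial disturbances
in marginally stable systems \cite{PZ}, and unstable noise-free systems with
bounded outputs \cite{RAH}. These bounds control average performance, which
ours do not address. They contain additive terms that grow with the horizon,
and so they do not bound a gain.

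\subsection{Contribution}
With a known model, the pointwise error is governed by the matrix
$\tR_i-I$. We show that on $\M(D)$ a single estimator achieves
\[
  D\tR_i-I
\]
for every model $i$ at once. No estimator whose gain is bounded in $N$ on
each member of $\M(D)$ improves on this for any model, in any direction. It
follows that $1+\gamma^2\le(1+g^2)^{m+1}$ is achievable whenever all
$g_i\le g$. Two stable models suffice to show that this is sharp. Finally,
for $\sigma\le D\le\sigma^m$, we place the optimal cumulative gain on
$\M(\sigma,D)$ between $\sqrt{\sigma D}$ and $1+3\sqrt{\sigma D}$.

Several devices are borrowed. Multiplying filters so as to annihilate an
unknown signal is central in \cite{JN,OHJN}. The averaging step in
Theorem~\ref{thm:main} follows the usual proof of Kirszbraun's theorem
\cite{Kir}. The cost in Section~\ref{sec:cum} is adapted from the Bellman
function for the Carleson embedding theorem \cite{NTV}, and we telescope it
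as in Bregman's projection method \cite{Breg}.

\subsection{Outline}
Section~\ref{sec:not} fixes notation. Section~\ref{sec:main} proves the
pointwise upper bound and Section~\ref{sec:low} the lower bounds.
Section~\ref{sec:cum} treats the cumulative gain. Examples and conclusions
follow in Sections~\ref{sec:ex} and~\ref{sec:con}. The Appendix holds four
lemmata.

\section{NOTATION}\label{sec:not}
We write $|x|_A^2=x^\top Ax$, $\|A\|$ for the spectral norm, $\mathbf e_k$
for the unit vectors and $\adj A$ for the adjugate, so that
$(\adj A)A=(\det A)I$. A sequence is identified with the formal power series
$y=\sum_{t\ge0}y_t\zeta^t$. The coefficient of $\zeta^t$ in a series $X$ is
$[X]_t$, and $\|y\|_N^2=\sum_{t<N}|y_t|^2$. Square-summable series form the
Hardy space $\Hd$, and $\int$ denotes the mean over the unit circle. A scalar
or matrix series $S$ is \emph{contractive} if it converges and satisfies
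$\|S(\zeta)\|\le1$ for $|\zeta|<1$. This is equivalent to
$\|Sy\|_N\le\|y\|_N$ for all $y$ and $N$.

\section{A COMMON ESTIMATE FOR ALL MODELS}\label{sec:main}
Each model has a stationary Kalman filter and an accumulated residual,
\begin{align*}
  \breve x_{t+1,i}&=F_i\breve x_{t,i}+K_i(y_t-H_i\breve x_{t,i}),
  &\breve x_{0,i}&=0,\\
  c_{N,i}&=\sum_{t<N}|y_t-H_i\breve x_{t,i}|^2_{\tR_i^{-1}},
  &K_i&=F_iP_iH_i^\top\tR_i^{-1}.
\end{align*}
Its \emph{whitening filter} is
\[
  S_i(\zeta)=\tR_i^{-1/2}\Big(I-\zeta H_i\big(I-\zeta(F_i-K_iH_i)\big)^{-1}K_i\Big).
\]
Thus $[S_iy]_t=\tR_i^{-1/2}(y_t-H_i\breve x_{t,i})$ and
$c_{N,i}=\|S_iy\|_N^2$. For $i\in\M(D)$, put
\begin{equation}\label{eq:aA}
  \rho_i=(\det\tR_i/D)^{1/2},\qquad a_i=\rho_i\det S_i,\qquad
  A_i=\rho_i\adj S_i .
\end{equation}
Then $A_iS_i=a_iI$ and $[a_i]_0=D^{-1/2}$. By Lemma~\ref{lem:kalman}, the
series $S_i$, $a_i$ and $A_i$ are contractive. The scalar filter $a_i$
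commutes with the whitening filter of every other model. This limits how
much the Kalman predictions can disagree.

\begin{theorem}\label{thm:main}
Let $D>1$. For every $N$ and all $y_0,\dots,y_{N-1}\in\R^m$ there is a
$\hat y_N\in\R^m$ such that
\begin{equation}\label{eq:ell}
  |\hat y_N-H_i\breve x_{N,i}|^2_{\tR_i^{-1}}\le(D-1)\,c_{N,i}
  \qquad\text{for all }i\in\M(D).
\end{equation}
For every $i\in\M(D)$ and all disturbances compatible with the data, it
satisfies
\begin{equation}\label{eq:mat}
  (\hat y_N-H_ix_N)(\hat y_N-H_ix_N)^\top\preceq\E_N\,(D\tR_i-I).
\end{equation}
\end{theorem}

\begin{proof}
The ellipsoids in \eqref{eq:ell} are compact, so it suffices to intersect
finitely many of them, indexed by $k$. Write
$\breve y_k=H_k\breve x_{N,k}$ and let $\hat y$ minimize
\begin{equation}\label{eq:qcqp}
  \max_k\Big\{|\hat y-\breve y_k|^2_{\tR_k^{-1}}-(D-1)c_{N,k}\Big\}.
\end{equation}
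Put $u_k=\tR_k^{-1/2}(\breve y_k-\hat y)$. By optimality there is a
probability vector $\theta$, supported on the maximizing indices, with
\begin{equation}\label{eq:stat}
  \sum_k\theta_k\tR_k^{-1/2}u_k=0 .
\end{equation}
The minimum equals $V-(D-1)C$, where $V=\sum_k\theta_k|u_k|^2$ and
$C=\sum_k\theta_kc_{N,k}$. We must show that $V\le(D-1)C$.

Let $y^{(k)}$ be the data extended by the fictitious measurement
\[
  y^{(k)}_N=\breve y_k+\frac{\breve y_k-\hat y}{D-1},
\]
and let $r_k$ be $S_ky^{(k)}$ truncated to degree $N$. Then
\begin{equation}\label{eq:rk}
  \int|r_k|^2=c_{N,k}+\frac{|u_k|^2}{(D-1)^2},\qquad
  \tR_k^{-1/2}\big(y_N^{(k)}-\hat y\big)=\frac{D}{D-1}u_k .
\end{equation}
For any two indices,
$a_lS_k(y^{(k)}-y^{(l)})=a_l(S_ky^{(k)})-S_kA_l(S_ly^{(l)})$. The two
sequences agree before time $N$, so comparing coefficients of $\zeta^N$ gives
\[
  D^{-1/2}\tR_k^{-1/2}\big(y^{(k)}_N-y^{(l)}_N\big)=[a_lr_k-S_kA_lr_l]_N .
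\]
Multiply by $\theta_k\theta_lu_k^\top$ and sum over $k$ and $l$. On the
left, \eqref{eq:stat} allows us to replace $y_N^{(l)}$ by $\hat y$. In the
last term on the right, we exchange the names of $k$ and $l$. With
$\alpha=\sum_l\theta_la_l$ and $p=\sum_l\theta_lu_l^\top S_l$, the result is
\[
  \frac{\sqrt D}{D-1}\,V=\Big[\sum_k\theta_k(\alpha u_k^\top-pA_k)\,r_k\Big]_N .
\]
Lemma~\ref{lem:adj} gives $\sum_k\theta_k|\alpha u_k^\top-pA_k|^2\le V$ at
each point of the unit circle. A coefficient is bounded by the mean modulus,
so the Cauchy--Schwarz inequality and \eqref{eq:rk} yield
\[
  \frac{D\,V^2}{(D-1)^2}\le V\Big(C+\frac{V}{(D-1)^2}\Big).
\]
Hence $V\le(D-1)C$, which proves \eqref{eq:ell}.

For \eqref{eq:mat}, take $\nu\in\R^m$. By \eqref{eq:ell} and the
Cauchy--Schwarz inequality,
\begin{align*}
  |\nu^\top(\hat y_N-H_ix_N)|
  &\le|\nu|_{(D-1)\tR_i}\sqrt{c_{N,i}}
    +|\nu|_{\tR_i-I}\,|x_N-\breve x_{N,i}|_{P_i^{-1}}\\
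  &\le|\nu|_{D\tR_i-I}
    \Big(c_{N,i}+|x_N-\breve x_{N,i}|^2_{P_i^{-1}}\Big)^{1/2}.
\end{align*}
The last factor is at most $\sqrt{\E_N}$ by Lemma~\ref{lem:kalman}.
\end{proof}

\begin{remark}\label{rem:weights}
Replacing $|x_0|^2_{P_i^{-1}}$ by $|x_0|^2_{P_0^{-1}}$ with
$0\prec P_0\preceq P_i$ increases the energy, so all our upper bounds remain
valid. A common noise weight $|v_t|^2_{R^{-1}}$ is handled by passing to
$R^{-1/2}y$. With $\tR_i=R+H_iP_iH_i^\top$, the assumption of
Theorem~\ref{thm:main} becomes $\det(R^{-1}\tR_i)\le D$ and the matrix in
\eqref{eq:mat} becomes $D\tR_i-R$.
\end{remark}

\begin{remark}
The setting of \cite{KR} also has a known input and a nominal initial state.
If these produce the same disturbance-free output in all models, that output
can be subtracted. Otherwise, at the first time two such outputs differ, the
data are identical and both energies are zero. No finite gain can then be
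promised beforehand.
\end{remark}

\begin{cor}\label{cor:g}
The pointwise gain $\sqrt{\sigma D-1}$ is achievable on $\M(\sigma,D)$ for
all $N$. In particular, on any set of models with $g_i\le g$, where $g>0$,
one can achieve
\[
  \gamma^2=(1+g^2)^{m+1}-1 .
\]
\end{cor}
\begin{proof}
Use \eqref{eq:mat}, and then take $\sigma=1+g^2$ and $D=\sigma^m$.
\end{proof}

For a finite set, the estimate is computed by the convex program
\eqref{eq:qcqp}. The minimax estimator of \cite[Theorem 3]{KR}, run with the
$\gamma$ of Corollary~\ref{cor:g}, also achieves that gain on every record,
because the value of its game is nonpositive.

\section{LOWER BOUNDS}\label{sec:low}
One might expect that a better bound for one model can be bought with worse
bounds for the others. On $\M(D)$ this is impossible as long as the other
bounds stay finite.

\begin{theorem}\label{thm:each}
Suppose that an estimator has, on each model of $\M(D)$, a finite pointwise
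gain that may depend on the model but not on $N$. Let $i\in\M(D)$, and let
the symmetric matrix $\Gamma$ satisfy
\[
  (\hat y_N-H_ix_N)(\hat y_N-H_ix_N)^\top\preceq\E_N\Gamma
\]
for all $N$ and all disturbances in model $i$. Then
$\Gamma\succeq D\tR_i-I$.
\end{theorem}

\begin{proof}
Fix $\nu\ne0$ and $\lambda\in(1,\sqrt D)$ with $\det S_i(1/\lambda)\neq0$.
This excludes only finitely many $\lambda$. Put
$h=S_i(1/\lambda)^{-1}\tR_i^{1/2}\nu$. The first-order model $F=\lambda$,
$H=h$ has the Riccati equation $P=Q+\lambda^2P/(1+|h|^2P)$. Hence
$\det\tR=1+|h|^2P\to\lambda^2$ as $Q\to0$, and we can fix $Q$ so that this
model belongs to $\M(D)$. It generates the data $y_t=\lambda^{t-N}h$ with
energy $\lambda^{-2N}/P$. On these data, therefore, $\hat y_N\to h$ as
$N\to\infty$.

Now explain the same data by model $i$. We have
\[
  [S_iy]_{N-j}=\lambda^{-j}\sum_{k=0}^{N-j}[S_i]_k\lambda^{-k}h
  \longrightarrow\lambda^{-j}\tR_i^{1/2}\nu ,
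\]
and these terms are bounded by a constant times $\lambda^{-j}$. Summing the
squares over $j\ge1$, and taking $j=0$, gives
\[
  c_{N,i}\to\frac{|\nu|^2_{\tR_i}}{\lambda^2-1},\qquad
  \hat y_N-H_i\breve x_{N,i}\to\tR_i\nu .
\]
Take the trajectory of least energy that ends at
$x_N=\breve x_{N,i}-P_iH_i^\top\nu/(\lambda^2-1)$. With
$X=\nu^\top(\lambda^2\tR_i-I)\nu>0$, Lemma~\ref{lem:kalman} shows that
\[
  \nu^\top(\hat y_N-H_ix_N)\to\frac{X}{\lambda^2-1},\qquad
  \E_N\to\frac{X}{(\lambda^2-1)^2}.
\]
Thus $\nu^\top\Gamma\nu\ge X$. Let $\lambda\to\sqrt D$.
\end{proof}

That proof uses an unstable pole of size nearly $\sqrt D$, which the bound
$\tR\preceq\sigma I$ may forbid. The next theorem respects this bound and
shows that instability is not needed. The idea is to make $m+1$ different
scalar subsystems appear in a single output of the difference between two
models.

\begin{theorem}\label{thm:two}
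Let $1<\sigma\le D\le\sigma^m$ and $\delta>0$. There are two models in
$\M(\sigma,D)$ and a time $N$ at which every estimator has, on this pair,
\[
  \gamma^2\ge\sigma D-1-\delta\qquad\text{and}\qquad\beta^2\ge\sigma D-\delta .
\]
The two models can be chosen of order $m$. Alternatively, with no
restriction on the order, both can be chosen with nilpotent $F$.
\end{theorem}

\begin{proof}
Choose distinct $\lambda_0,\dots,\lambda_m\in(1,\sqrt\sigma)$ such that
\begin{equation}\label{eq:lam}
  \max(\lambda_0,\lambda_1)\prod_{k=2}^m\lambda_k<\sqrt D,\qquad
  \prod_{k=0}^m\lambda_k^2>\sigma D-\delta .
\end{equation}
Such numbers exist close to $\lambda_0^2=\lambda_1^2=\sigma$ and
$\lambda_k^2=(D/\sigma)^{1/(m-1)}$, $2\le k\le m$. For the first and second
alternatives, respectively, put
\[
  b_k=\frac{1-\lambda_k\zeta}{\lambda_k-\zeta},\qquad
  b_k=\exp\Big(-\frac{1-\zeta^{2^k}}{1+\zeta^{2^k}}\,\ln\lambda_k\Big).
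\]
These are inner functions with real coefficients and $b_k(0)=1/\lambda_k$.
Their zeros, respectively the supports of their singular measures, are
disjoint. The canonical factorization \cite[Chapter II]{Gar} therefore gives
$\bigcap_kb_k\Hd=B\Hd$, where $B=b_0\cdots b_m$. So the sum of the spaces
$(b_k\Hd)^\perp$ is dense in $(B\Hd)^\perp$.

The latter space contains $q=1-B(0)B$, for which
$\int|q|^2=[q]_0=1-B(0)^2$. For this $q$ the quotient in \eqref{eq:q} below
equals $B(0)^{-2}$. By density, and by taking real parts of coefficients,
there are real series $q_k\perp b_k\Hd$ whose sum, now called $q$, is
nonconstant and satisfies
\begin{equation}\label{eq:q}
  \frac{\int|q|^2}{\int|q|^2-[q]_0^2}>\sigma D-\delta .
\end{equation}

\emph{Scalar subsystems.} Orthogonality says that the filter $b_k$
annihilates the sequence $([q_k]_{N-t})_{-\infty<t\le N}$. Its restriction
$y^{(k)}$ to $0\le t\le N$ thus satisfies
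\[
  \|b_ky^{(k)}\|^2_{N+1}\le\sum_{j>N}[q_k]_j^2\to0\qquad(N\to\infty).
\]
For each $N$, use Lemma~\ref{lem:approx} to choose a single-output model
$\Sigma_k$ whose whitening filter is close to $b_k$ in the first $N+1$
coefficients. We make it so close that its innovation variance tends to
$\lambda_k^2$ and its residual $c_{N+1}$ on $y^{(k)}$ tends to zero. By
Lemma~\ref{lem:kalman}, $\Sigma_k$ has a state trajectory for which the
energy of $(x_0,w)$ tends to zero and whose noise-free output $z^{(k)}$
satisfies $\|z^{(k)}-y^{(k)}\|_{N+1}\to0$.

\emph{The two models.} Model I is the direct sum of
$\Sigma_0,\Sigma_2,\dots,\Sigma_m$. Let $(F,H,Q)$ be the direct sum of
$\Sigma_1,\Sigma_2,\dots,\Sigma_m$, with Riccati solution $P$. Model II is
$(F,TH,Q)$, where
\[
  T=I+\epsilon\sum_{k=2}^m\mathbf e_1\mathbf e_k^\top .
\]
Its Riccati equation is that of $(F,H,Q)$ with measurement covariance
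$(T^\top T)^{-1}$. The stabilizing solution is monotone and homogeneous in
the pair of covariances, so
\[
  \kappa^{-1}P\preceq P_{\rm II}\preceq\kappa P,\qquad
  \kappa=\max(\|T\|,\|T^{-1}\|)^2 .
\]
The constraints on the $\lambda_k$ are strict. We can therefore fix
$\epsilon>0$ so that both models lie in $\M(\sigma,D)$ for all large $N$.

With energies tending to zero, the two models produce the noise-free outputs
\begin{align*}
  z^{\rm I}&=(-z^{(0)},z^{(2)}/\epsilon,\dots,z^{(m)}/\epsilon)^\top,\\
  z^{\rm II}&=T(z^{(1)},z^{(2)}/\epsilon,\dots,z^{(m)}/\epsilon)^\top .
\end{align*}
Their difference is $z^{\rm II}-z^{\rm I}=\mathbf e_1\sum_{k=0}^mz^{(k)}$.
Take the data $y=z^{\rm II}$. Model II explains them with
$\E_N^{\rm II}\to0$. Model I, with $v=z^{\rm II}-z^{\rm I}$, explains them
with $\E_N^{\rm I}\to\int|q|^2-[q]_0^2$. The estimates are the same in both
cases, so
\[
  \gamma\ge\frac{|z_N^{\rm II}-z_N^{\rm I}|}
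    {(\E_N^{\rm I})^{1/2}+(\E_N^{\rm II})^{1/2}},\qquad
  \beta\ge\frac{\|z^{\rm II}-z^{\rm I}\|_{N+1}}
    {(\E_N^{\rm I})^{1/2}+(\E_N^{\rm II})^{1/2}} .
\]
The squared numerators tend to $[q]_0^2$ and $\int|q|^2$. Both claims follow
from \eqref{eq:q} for large $N$.
\end{proof}

\section{CUMULATIVE GAIN}\label{sec:cum}
Theorem~\ref{thm:main} allows the same disturbance energy to cause an error
at every time step. To bound the sum of the errors, we construct an estimator
for which each error raises the value of a convex program.

At time $t$, the variables are a scalar series $a$, an $m\times m$ series
$S$ and two $\R^m$-valued series $e,f\in\Hd$, all with real coefficients.
Solve
\begin{equation}\label{eq:prog}
\begin{aligned}
  \text{minimize}\quad&\Psi=\int\Big(|f|^2+\frac{2|e|^2}{2-|a|^2}\Big)\\
  \text{subject to}\quad&a,\ S\text{ contractive},\quad
     [a]_0=D^{-1/2},\quad[S]_0=\sigma^{-1/2}I,\\
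  &[f]_k=[ay]_k,\quad[e]_k=[Sy]_k,\qquad0\le k<t,
\end{aligned}
\end{equation}
and use any minimizer to predict
\begin{equation}\label{eq:pred}
  \hat y_t=-\sqrt D\sum_{k=1}^t[a]_k\,y_{t-k}.
\end{equation}
By Lemma~\ref{lem:cvx}, the program is convex and has a minimizer.

\begin{theorem}\label{thm:cum}
Let $\sigma,D>1$. For every data sequence, every $N$ and every
$i\in\M(\sigma,D)$, the estimator \eqref{eq:prog}--\eqref{eq:pred} satisfies
\begin{equation}\label{eq:cum}
  \sum_{t=0}^{N}|y_t-\hat y_t|^2\le9\,\sigma D\,c_{N+1,i}.
\end{equation}
It has cumulative gain $1+3\sqrt{\sigma D}$ on $\M(\sigma,D)$ for all $N$.
\end{theorem}

\begin{proof}
Let $\Psi_t$ be the optimal value at time $t$. Let $(a,S,e,f)$ be the
minimizer used at time $t$ and $(a',S',e',f')$ a minimizer at time $t+1$.
Write $\Delta a=a'-a$ and $\Delta f=f'-f$.

The series $\Delta f-\Delta a\,y$ vanishes in degrees below $t$. The
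coefficient $[f]_t$ is unconstrained at time $t$, so optimality forces
$[f]_t=0$. Since $[f']_t=[a'y]_t$, we obtain
\[
  [\Delta f-\Delta a\,y]_t=[ay]_t=D^{-1/2}(y_t-\hat y_t).
\]
Multiply the series by $S$. As $[\Delta a]_0=0$, the coefficient
$[\Delta a\,Sy]_t$ involves $Sy$ only in degrees below $t$, where it equals
$e$. Hence
\[
  (\sigma D)^{-1/2}(y_t-\hat y_t)=[S\Delta f]_t-[\Delta a\,e]_t .
\]
Use Parseval's identity and $(X+Y)^2\le3(X^2+\frac12Y^2)$. The feasible sets
decrease with $t$, so Lemma~\ref{lem:cvx} applies and gives
\[
  |y_t-\hat y_t|^2
  \le3\sigma D\int\Big(|\Delta f|^2+\tfrac12|\Delta a|^2|e|^2\Big)
  \le3\sigma D\,(\Psi_{t+1}-\Psi_t).
\]
Since $\Psi_0=0$, the sum in \eqref{eq:cum} is at most
$3\sigma D\,\Psi_{N+1}$.

A feasible point at time $N+1$ consists of $a=a_i$ from \eqref{eq:aA},
$S=\sigma^{-1/2}\tR_i^{1/2}S_i$, and the truncations $f$ and $e$ of $ay$ and
$Sy$ to degree $N$. Both $ay=A_iS_iy$ and $Sy$ are contractive images of
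$S_iy$. Therefore
\[
  \Psi_{N+1}\le\int\big(|f|^2+2|e|^2\big)\le3c_{N+1,i},
\]
which proves \eqref{eq:cum}.

Finally, $v_N$ and $w_N$ affect neither $\E_N$ nor the errors
$\hat y_t-H_ix_t$ for $t\le N$, so we may set them to zero. Then
$c_{N+1,i}\le\E_N$ and $\|v\|^2_{N+1}\le\E_N$. The gain bound follows from
the triangle inequality.
\end{proof}

When the horizon is known, a finite program is enough.

\begin{cor}\label{cor:sdp}
Fix integers $N,L\ge1$ and put $\tau=1+N/L$. In
\eqref{eq:prog}--\eqref{eq:pred}, replace $(\sigma,D)$ by
$(\tau\sigma,\tau D)$ and restrict the variables to polynomials of degree
less than $N+L$. Impose the norm constraints, and take the mean, only on the
roots of $\zeta^{2(N+L)}=1$. The result is a semidefinite program in
$O(m^2(N+L))$ variables, and \eqref{eq:cum} holds at this horizon with $9$
replaced by $9\tau$.
\end{cor}

\begin{proof}
The norm constraints and the quadratic-over-concave cost have standard
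semidefinite representations. The products $S\Delta f$ and $\Delta a\,e$
have degree less than $2(N+L)$, so Parseval's identity holds on the grid. The
preceding proof thus bounds the sum of squared errors by
$3\tau^2\sigma D\,\Psi_{N+1}$.

The kernel $L^{-1}\sum_{j=0}^{N+L-1}\zeta^j\sum_{l=0}^{L-1}\zeta^{-l}$ has
mean modulus at most $\sqrt\tau$, by Cauchy--Schwarz. Its coefficients equal
one in degrees $0,\dots,N$ and vanish from degree $N+L$ on. Convolve the
feasible $a$ and $S$ of the preceding proof with this kernel on the circle,
and divide $a,S,e,f$ by $\sqrt\tau$. This gives a feasible point of the new
program with cost at most $3c_{N+1,i}/\tau$.
\end{proof}

\section{EXAMPLES}\label{sec:ex}
The example in \cite{KR} has $F\in\{-1,1\}$ and $H=Q=R=P_0=1$. Here
$P=(1+\sqrt5)/2$, so the stationary known-model gain is about $1.27$. The
gain $1.51$ reported there holds for one record of length five. By
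Corollary~\ref{cor:g} and Remark~\ref{rem:weights}, the gain
$\sqrt{(1+P)^2-1}<2.42$ is achievable for all records of all lengths. It
remains achievable after adding any number of single-output models with
$g_i^2\le P$.

For two outputs, the pair of order two in Theorem~\ref{thm:two} is
\[
  F_{\rm I}=\diag(\lambda_0,\lambda_2),\quad
  F_{\rm II}=\diag(\lambda_1,\lambda_2),\quad H_{\rm I}=I,\quad
  H_{\rm II}=\begin{bmatrix}1&\epsilon\\0&1\end{bmatrix}.
\]
Take distinct poles close to $2$, small $\epsilon$ and $Q$, and then a long
horizon. Each model alone has gain close to $\sqrt3$, while the pair has gain
close to $\sqrt{63}$. With one output, $g=\sqrt3$ never leads to more than
$\sqrt{15}$.

The estimator of \cite{KR} extends to time-varying models, but our upper
bounds do not. Let $H=Q=1$ and $F_t=1$, except that $F_{N-1}\in\{-1,1\}$. The
two models have the same Riccati recursion and known-model gain about $1.27$.
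Take $x_0=0$, $v=0$, $w_{N-1}=0$ and $w_t=1$ for $t<N-1$. The data coincide,
$\E_N=N-1$ and $x_N=\pm(N-1)$. Every estimator thus has $\gamma^2\ge N-1$.

\section{CONCLUSIONS}\label{sec:con}
For output prediction in the time-invariant setting \eqref{eq:dyn}, not
knowing the model multiplies each innovation covariance by at most the
largest innovation determinant in the set. On $\M(D)$ this factor is exact
for every model. A set of models, finite or not, admits a pointwise or
cumulative gain uniformly in $N$ if and only if its known-model gains $g_i$
are bounded.

Two questions remain. The optimal cumulative gain is determined here only
within a factor four. Also, for infinite sets Theorem~\ref{thm:main} is an
existence result, and the computable estimator of Corollary~\ref{cor:sdp}
does not come with the exact pointwise constant.

\section*{APPENDIX --- SUPPORTING LEMMATA}

\begin{lemma}\label{lem:kalman}
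Among the trajectories of model $i$ that are compatible with
$y_0,\dots,y_{N-1}$ and end at a given $x_N$, the least energy is
\[
  |x_N-\breve x_{N,i}|^2_{P_i^{-1}}+c_{N,i}.
\]
Moreover, $S_i$, $\det S_i$ and $\adj S_i$ are contractive.
\end{lemma}
\begin{proof}
The formula is the least-squares property of the Kalman filter, proved in
the Appendix of \cite{KR}, with $P_0=P_i$. The trajectory $x=0$, $w=0$,
$v=y$ is always compatible with the data. Hence
$\|S_iy\|_N^2=c_{N,i}\le\|y\|_N^2$. The modulus of the determinant and the
singular values of the adjugate are products of singular values of
$S_i(\zeta)$, so they are at most one.
\end{proof}

\begin{lemma}\label{lem:adj}
Let $\theta$ be a finite probability vector, $\rho_k\in[0,1]$ and
$u_k\in\R^m$. Let $S_k$ be complex $m\times m$ matrices with $\|S_k\|\le1$.
Put $a_k=\rho_k\det S_k$, $A_k=\rho_k\adj S_k$, $\alpha=\sum_k\theta_ka_k$
and $p=\sum_k\theta_ku_k^\top S_k$. Then
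\[
  \sum_k\theta_k|\alpha u_k^\top-pA_k|^2\le\sum_k\theta_k|u_k|^2 .
\]
\end{lemma}
\begin{proof}
Take a singular value decomposition of each $S_k$ and let the singular values
vary over the closed complex unit disc. The left-hand side is the squared
norm of a vector of polynomials in these variables. By the maximum principle,
applied to one variable at a time, its maximum is attained where all of them
have modulus one. We may thus assume that each $S_k$ is unitary.

Put $p_k=u_k^\top S_k$. Multiplication by $S_k$ from the right gives
\[
  |\alpha u_k^\top-pA_k|=|\alpha p_k-a_kp|,\qquad |p_k|=|u_k| .
\]
Fix a coordinate $j$ and form the vectors
$\mathbf s=(\sqrt{\theta_k})_k$, $\mathbf a=(\sqrt{\theta_k}\,a_k)_k$ and
$\mathbf p=(\sqrt{\theta_k}\,p_{k,j})_k$. Then $|\mathbf s|=1$ and
$|\mathbf a|\le1$. Coordinate $j$ contributes
$|(\mathbf s^\top\mathbf a)\mathbf p-(\mathbf s^\top\mathbf p)\mathbf a|^2$
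to $\sum_k\theta_k|\alpha p_k-a_kp|^2$. This expression is unchanged if
$\mathbf p$ is replaced by its component $\mathbf p'$ orthogonal to
$\mathbf a$. It therefore equals
\[
  |\mathbf s^\top\mathbf a|^2|\mathbf p'|^2
  +|\mathbf s^\top\mathbf p'|^2|\mathbf a|^2
  \le|\mathbf a|^2|\mathbf p'|^2\le|\mathbf p|^2,
\]
where we used Bessel's inequality. Now sum over $j$.
\end{proof}

\begin{lemma}\label{lem:approx}
Each of the following functions is a coefficientwise limit of whitening
filters of single-output models:
\begin{enumerate}
\item $(1-\lambda\zeta)/(\lambda-\zeta)$ with $\lambda>1$, using first-order
models;
\item any nonconstant inner function $b$ with real coefficients, $b(0)>0$
and no zeros in the open disc, using models with nilpotent $F$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim, take $F=\lambda$, $H=1$ and $Q\to0$. Then
$\tR\to\lambda^2$ and $K\to\lambda-1/\lambda$, while
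$S=\tR^{-1/2}(1-\lambda\zeta)/(1-(\lambda-K)\zeta)$.

For the second, recall the canonical spectral factorization
\cite[Chapter 8]{KSH}. The whitening filter of a stable single-output model
has no zeros or poles in the closed disc, and on the circle
\[
  |S|^{-2}=1+H(I-\zeta F)^{-1}Q(I-\bar\zeta F^\top)^{-1}H^\top .
\]
Fix $r<1$. On the circle, $|b(r\zeta)|^{-2}-1$ is continuous, positive and
invariant under conjugation. By the Weierstrass and Fej\'er--Riesz theorems
it is a uniform limit of functions $|U|^2$, with $U$ a real polynomial. Let
$F$ be the lower shift matrix, let $H$ list the coefficients of $U$, and let
$Q=\mathbf e_1\mathbf e_1^\top+\eta I$. Then $|S|^{-2}\to1+|U|^2$ uniformly
as $\eta\to0$.

We thus obtain models with $\ln|S(\zeta)|\to\ln|b(r\zeta)|$ uniformly on the
circle. Both $S$ and $b(r\,\cdot)$ are zero-free in the closed disc and
positive at the origin. The Schwarz integral formula for their logarithms
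gives locally uniform, hence coefficientwise, convergence. Finally let
$r\to1$.
\end{proof}

\begin{lemma}\label{lem:cvx}
The program \eqref{eq:prog} is convex and has a minimizer. If $(a,S,e,f)$ is
a minimizer with cost $\Psi$, and $(a',S',e',f')$ is feasible with cost
$\Psi'$, then
\[
  \Psi'-\Psi\ge\int\Big(|f'-f|^2+\tfrac12|a'-a|^2|e|^2\Big).
\]
The same holds for the program in Corollary~\ref{cor:sdp} at times
$t\le N+1$.
\end{lemma}
\begin{proof}
At a point of the circle, put $\psi(a,e)=|e|^2/(2-|a|^2)$ and
$\mu=e/(2-|a|^2)$, and let $\Delta$ denote primed minus unprimed values.
Completing a square gives
\begin{align*}
  \psi(a',e')&\ge2\re\mu^*e'-(2-|a'|^2)|\mu|^2\\
  &=\psi(a,e)+\Big\{2\re\mu^*\Delta e+2|\mu|^2\re(\bar a\Delta a)\Big\}
    +|\mu|^2|\Delta a|^2 .
\end{align*}
The term in braces is the directional derivative of $\psi$, so $\psi$ is
convex. Since $|\mu|\ge|e|/2$, integration yields
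\[
  \Psi'-\Psi\ge d\Psi+\int\Big(|\Delta f|^2+\tfrac12|\Delta a|^2|e|^2\Big),
\]
where $d\Psi$ is the derivative of the cost along the segment towards the
primed point. Differentiation under the integral is justified because the
denominators lie in $[1,2]$. At a minimizer, $d\Psi\ge0$.

The feasible set is nonempty, since $a$ and $S$ may be constant. It is closed
and convex in a product of Hardy spaces. The cost is convex, lower
semicontinuous by Fatou's lemma, and at least $\int(|e|^2+|f|^2)$. Its
feasible sublevel sets are thus weakly compact, and a minimizer exists. On
the grid the same argument applies in finite dimension.
\end{proof}

\end{document}
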